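\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large \textbf{Universal approximation with prescribed output coefficients for neural networks on topological vector spaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} A shallow network on a topological vector space computes a sum $\sum c_i\sigma(f_i(x)-\theta_i)$, where the $f_i$ are continuous linear functionals. We show that in the universal approximation theorem for these networks the coefficients $c_i$ can be prescribed. Suppose that the functionals separate points, and that the continuous function $\sigma$ has locally bounded variation or modulus of continuity $o(\log^{-3/2}(1/\delta))$. Then the coefficients $\pm1$ suffice exactly when $\sigma$ is not a polynomial, and the single coefficient $1$ suffices exactly when every derivative of $\sigma$ of even order changes sign. The exponent $3/2$ cannot be lowered. We also find all sets of coefficients that suffice for every continuous non-polynomial $\sigma$.

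\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A feedforward network with one hidden layer has two groups of adjustable parameters. The weights and thresholds determine the signals of the hidden neurons, and the output coefficients determine how these signals are combined. Density theorems for such networks, such as that of Cybenko \cite{Cyb}, normally use both groups. For inputs from $\R^d$, Leshno, Lin, Pinkus and Schocken \cite{Leshno} showed that polynomials are the only continuous activation functions for which density fails (see also \cite{Pinkus}).

Let now $X$ be a topological vector space (TVS), always taken to be real and Hausdorff, and let $X^*$ be its continuous dual. A network on $X$ with activation function $\sigma:\R\to\R$ is a sum
\begin{equation*}
\sum_{i=1}^{r}c_i\sigma(f_i(x)-\theta_i),\qquad f_i\in X^*,\quad c_i,\theta_i\in\R. \tag{1.1}
\end{equation*}
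We call a family of networks \textit{universal} if it is dense in $C(K)$ for each compact $K\subset X$. Ismailov \cite[Theorem 2.1]{Ism} proved that the networks (1.1) with thresholds in an open interval $\Theta$ are universal when $X$ has the Hahn--Banach extension property and $\sigma$ is continuous and non-polynomial on $-\Theta$. (The preprint of \cite{Ism} has $\Theta$ in the last condition. The reflection is needed because at $x=0$ the function $\sigma$ is evaluated at $-\theta_i$.)

Earlier theorems for normed spaces are in \cite{Chen,Sun}. Later work treats inputs from general topological spaces \cite{Ism2,Ism3}, outputs in locally convex spaces \cite{Saini}, and squashing activations on spaces whose dual separates points \cite{BG}. Separation of points is in fact the only consequence of the extension property used in \cite{Ism}. All these theorems concern linear spans, so the output coefficients are unrestricted.

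In this paper we require the $c_i$ to belong to a set $\Lambda\subset\R$ given in advance. The extreme cases are $\Lambda=\{-1,1\}$ and $\Lambda=\{1\}$, that is, the networks
\begin{equation*}
\sum_{i=1}^{r}\pm\,\sigma(f_i(x)-\theta_i)\qquad\text{and}\qquad\sum_{i=1}^{r}\sigma(f_i(x)-\theta_i). \tag{1.2}
\end{equation*}
They form only an additive group and an additive semigroup. In particular, Riemann sums of a convolution, on which the usual proof rests, are no longer networks.

Theorem 2.1 contains the theorem of \cite{Ism} as the case $\Lambda=\R$. It also proves universality of the families (1.2), under conditions that are necessary and sufficient within a class of activation functions containing all H\"older functions and all continuous monotone functions. The modulus of continuity allowed in this class is $o(\log^{-3/2}(1/\delta))$. Theorem 2.2 shows that $3/2$ is the critical exponent: below it, even arbitrary integer coefficients may fail to approximate a linear function.

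Density of additive semigroups in Banach spaces has been studied by Borodin, Konyagin and others; see \cite{Bor,BK} and the survey \cite{BS}. The work closest to ours is that of Shklyaev \cite{Shk}, who gave sufficient conditions on $\sigma$ for the second family in (1.2) to be dense in $C(\R^d)$. Thus the problem of unit coefficients is not new, and neither is its positive solution for some activation functions. To our knowledge, the characterizations, the critical exponent and the counterexample given here are new.

The proofs borrow several ideas. Smoothing $\sigma$ and extracting monomials from small weights comes from \cite{Leshno}, and the passage from $\R$ to $X$ through exponentials is taken from \cite{Ism}. Random sampling of neurons is the method of Maurey and Barron \cite{Barron}, and we estimate its error by chaining \cite{Dudley}. The counterexample uses a randomized and stopped variant of Kahane's martingale construction \cite{Kahane}.

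\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

Let $\omega(\sigma,I;\delta)$ be the modulus of continuity of $\sigma$ on $I$. We call a continuous function $\sigma$ \textit{tame} on an open interval $J$ if either it has bounded variation on every compact interval $I\subset J$, or
\begin{equation*}
\omega(\sigma,I;\delta)=o\big(\log^{-3/2}(1/\delta)\big),\qquad\delta\to0, \tag{2.1}
\end{equation*}
for every such $I$. Derivatives are understood as distributions. A distribution \textit{changes sign} if it is neither nonnegative nor nonpositive.

We use two standard inequalities (see \cite[Chapters 2 and 6]{BLM}). \textit{Bernstein's inequality} says that a sum of independent centered random variables, each bounded in modulus by $\beta$ and with total variance at most $v$, exceeds $\sqrt{2vy}+2\beta y/3$ in modulus with probability at most $2e^{-y}$. \textit{McDiarmid's inequality} concerns a function $\Psi$ of independent variables which changes by at most $d_i$ when the $i$-th variable is changed. It says that for $t>0$ each of the events $\pm(\Psi-\E\Psi)\ge t$ has probability at most $\exp(-2t^2/\sum d_i^2)$.

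Both proofs involve the differences of neighboring means
\begin{equation*}
A_s(y,h)=\frac1h\int_y^{y+h}s(t)\,dt-\frac1h\int_{y-h}^{y}s(t)\,dt,\qquad h>0.
\end{equation*}
The mean of $s$ over either half of $[y-h,y+h]$ differs from its mean over the whole interval by $|A_s(y,h)|/2$. The letter $C$ denotes constants which may vary from line to line.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $X$ be a TVS whose dual separates points, $\Theta$ an open interval (possibly $\R$), $\sigma\in C(\R)$ and $\Lambda\subset\R$. Suppose that one of the following holds.}

\begin{itemize}
\item[(a)] \textit{$\Lambda=\{1\}$, $\sigma$ is tame on $-\Theta$, and each of $\sigma,\sigma'',\sigma^{(4)},\dots$ changes sign on $-\Theta$.}
\item[(b)] \textit{$\Lambda$ contains numbers of both signs, and $\sigma$ is tame and non-polynomial on $-\Theta$.}
\item[(c)] \textit{$\Lambda$ contains numbers of both signs and lies in no group $c\Z$, and $\sigma$ is non-polynomial on $-\Theta$.}
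\end{itemize}

\textit{Then, given a compact set $K\subset X$, $g\in C(K)$ and $\varepsilon>0$, one can find $f_i\in X^*$, $\theta_i\in\Theta$ and $c_i\in\Lambda$, $1\le i\le r$, with $f_i(K)-\theta_i\subset-\Theta$ and}
\begin{equation*}
\max_{x\in K}\Big|g(x)-\sum_{i=1}^rc_i\sigma(f_i(x)-\theta_i)\Big|<\varepsilon.
\end{equation*}

\bigskip

\textbf{Proof.} Put $J=-\Theta$. Let $S$ be the closure in $C[-1,1]$ of the set of sums
\begin{equation*}
\sum_ic_i\sigma(w_ix+b_i),\qquad c_i\in\Lambda,\quad[b_i-|w_i|,b_i+|w_i|]\subset J.
\end{equation*}
It is closed under addition. Steps 1--6 show that $S=C[-1,1]$, and Step 7 passes to $X$.

\bigskip

\textit{Step 1: Reductions and constants.} The set $S$ does not change if $\Lambda$ is replaced by the closed additive semigroup $T\subset\R$ it generates. Let $a>0>b$ belong to $T$. There are positive integers $n,m$ with $na+mb$ arbitrarily close to $0$. Omitting one summand shows that $-a,-b\in T$. So if $\Lambda$ has elements of both signs, $T$ is a closed group, equal to $\R$ or to $c\Z$ with $c>0$. After multiplying $S$ by a constant, it is therefore enough to treat $\Lambda=\{1\}$, $\{-1,1\}$, $\R$ in cases (a), (b), (c), respectively.

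In each case the numbers $c_1\sigma(b_1)+c_2\sigma(b_2)$, with $c_i\in\Lambda$ and $b_i\in J$, fill a neighborhood of $0$. Hence $S$ contains all constants.

\bigskip

\textit{Step 2: A criterion for density.} Fix $\varphi\in C^\infty(\R)$ which is positive on $(0,1)$, vanishes elsewhere and has integral $1$. For a continuous function $\rho$ on an open interval $U$ put $\rho_h(y)=\int_0^1\rho(y+h\tau)\varphi(\tau)\,d\tau$. We claim that $S=C[-1,1]$ if some $\rho$ has the following two properties.

\begin{itemize}
\item[(i)] For every integer $k\ge1$ and every real $t\ne0$ there are $c\in\Lambda$ and $\kappa=\pm1$ such that the inequality $tc\kappa^k\rho^{(k)}\le0$ fails on $U$.
\item[(ii)] For every $c\in\Lambda$ and every compact interval $I\subset U$, the distance from $cM\rho_h(wx+b)$ to $S$ tends to $0$ as $h\to0$, uniformly in $M\in\mathbb N$, $b\in I$ and $|w|\le h$.
\end{itemize}

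Suppose that $S$ contains all polynomials of degree less than $k$, where $k\ge1$. Let $t\ne0$ and take $c,\kappa$ from (i). Since $\rho_h\to\rho$ locally uniformly, there is a compact interval $I\subset U$ which, for every small $h$, contains a point $b$ with $tc\kappa^k\rho_h^{(k)}(b)>0$. Fix $h$ and $b$. For each $M$ choose $w$ of sign $\kappa$ with $cMw^k\rho_h^{(k)}(b)=k!\,t$. As $M\to\infty$ we have $w\to0$, and Taylor's formula gives
\begin{equation*}
cM\rho_h(wx+b)=P_M(x)+tx^k+O(|w|),\qquad\deg P_M<k.
\end{equation*}
Since $-P_M\in S$, letting $M\to\infty$ and then $h\to0$ yields $tx^k\in S$ by (ii). By induction $S$ contains all polynomials, which proves the claim.

The function $\rho=\sigma$ satisfies (i) on $J$ in all three cases. For odd $k$ in case (a), note that $\sigma^{(k)}\ne0$ because $\sigma^{(k+1)}\neq0$. If $\Lambda=\R$, then (ii) follows by taking Riemann sums. This settles case (c). In Steps 3--6 we assume that $\sigma$ is tame and $\Lambda$ is $\{1\}$ or $\{-1,1\}$.

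\bigskip

\textit{Step 3: A sampling estimate.} Let $u\in C[-2,2]$ have modulus of continuity $\omega_u$, and let $\tau_1,\dots,\tau_M$ be independent random points of $[0,1]$. With $x,y\in[-1,1]$, put
\begin{align*}
Z(x)&=\sum_{i=1}^M\big(u(x+\tau_i)-\E u(x+\tau_i)\big),\\
V(\delta)&=\sup_{|x-y|\le\delta}\sum_{i=1}^M\operatorname{Var}\big(u(x+\tau_i)-u(y+\tau_i)\big).
\end{align*}
Then, with positive probability and with an absolute constant $C$,
\begin{equation*}
\max_{|x|\le1}|Z(x)-Z(0)|\le C\sum_{j=1,2,4,8,\dots}\Big(\sqrt{jV(2^{2-j})}+j\,\omega_u(2^{2-j})\Big). \tag{2.2}
\end{equation*}

Indeed, let $x_j$ be $x$ rounded toward zero to a multiple of $2^{2-j}$. Then $x_1=0$ and $Z(x)-Z(0)=\sum_j(Z(x_{2j})-Z(x_j))$. For each $j$ there are at most $4^j$ possible pairs $(x_j,x_{2j})$, and $|x_j-x_{2j}|\le2^{2-j}$. Apply Bernstein's inequality to each increment with $\beta=2\omega_u(2^{2-j})$, $v=V(2^{2-j})$ and $y=4j$. The total probability of failure is at most $\sum_j2\cdot4^je^{-4j}<1$, and (2.2) follows.

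\bigskip

\textit{Step 4: Bounded variation, or a H\"older condition of order $3/4$.} Suppose that $\sigma$ has one of these two properties locally on $J$. We verify (ii) for $\rho=\sigma$.

Divide $[0,1]$ into intervals $I_1,\dots,I_M$ with $\int_{I_i}\varphi=1/M$, and let $\tau_i$ have density $M\varphi$ on $I_i$. For $b\in I$ and small $h$, put $u(y)=\sigma(b+hy)$. If $|w|\le h$, then
\begin{equation*}
\sum_{i=1}^M\sigma(wx+b+h\tau_i)=M\sigma_h(wx+b)+Z(wx/h).
\end{equation*}
As $S$ contains the constants, it suffices to make $\max|Z-Z(0)|$ small, uniformly in $M$ and $b$.

In the case of bounded variation, $|Z(y)|$ is at most the sum of the oscillations of $u$ on the intervals $y+I_i$. This is at most the variation of $\sigma$ on $[b-2h,b+2h]$, which tends to $0$ uniformly in $b\in I$ because $\sigma$ is continuous.

In the H\"older case, $\omega_u(\delta)\le H\delta^{3/4}$ with $H=Ch^{3/4}$. For $|x-y|\le\delta$, the function $\tau\mapsto u(x+\tau)-u(y+\tau)$ is bounded by $H\delta^{3/4}$ and has oscillation at most $2H|I_i|^{3/4}$ on $I_i$. Hence
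\begin{equation*}
V(\delta)\le4H^2\sum_i\min(\delta,|I_i|)^{3/2}\le4H^2\delta^{1/2}.
\end{equation*}
By (2.2), some choice of the $\tau_i$ gives $\max|Z-Z(0)|\le Ch^{3/4}$. Thus $S=C[-1,1]$ in both cases.

\bigskip

\textit{Step 5: Magnifying a rough activation function.} It remains to treat $\sigma$ which satisfies (2.1) but is not H\"older of order $3/4$ on some compact subinterval of $J$. Choose a nonnegative $\chi\in C_0^\infty(J)$ equal to $1$ on that subinterval, and put $s=\chi\sigma$.

The ratio $|A_s(y,h)|/h^{3/4}$ is unbounded. Otherwise repeated bisection would show that $s(y)$ and $s(y+h)$ both lie within $Ch^{3/4}$ of the mean of $s$ over $[y,y+h]$, and $s$ would be H\"older of order $3/4$.

The function $A_s$ is continuous and bounded, tends to $0$ uniformly as $h\to0$, and vanishes when $\operatorname{dist}(y,\operatorname{supp}\chi)>h$. So for each $n\in\mathbb N$ the ratio $|A_s(y,h)|/\max(h,1/n)^{3/4}$ attains its maximum at a point $(b_n,h_n)$. These maxima tend to infinity. With $a_n=|A_s(b_n,h_n)|$, it follows that $h_n\to0$ and $h_n/a_n\to0$. By maximality, the functions $u_n(y)=s(b_n+h_ny)/a_n$ satisfy
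\begin{equation*}
|A_{u_n}(0,1)|=1,\qquad|A_{u_n}(y,h)|\le\max(1,h)^{3/4}\quad(y\in\R,\ h>0). \tag{2.3}
\end{equation*}
Put $v_n(y)=\int_0^1(u_n(y+\tau)-u_n(\tau))\,d\tau$. Then $v_n(0)=0$, $|v_n(-1)|=1$ and $|v_n(y+1)-v_n(y)|\le1$. Moreover, for $h\le1$,
\begin{equation*}
|v_n(y+h)-2v_n(y)+v_n(y-h)|=h\,|A_{u_n}(y+1,h)-A_{u_n}(y,h)|\le2h.
\end{equation*}
Thus $d_l=\sup_y|v_n(y+2^{-l})-v_n(y)|$ satisfies $d_0\le1$ and $d_l\le d_{l-1}/2+2^{-l}$, whence $d_l\le(l+1)2^{-l}$. Expanding an arbitrary increment in base $2$, we see that the $v_n$ are uniformly equicontinuous.

If $m$ is an integer with $0\le m<2^l$, then by (2.3) and bisection the means of $u_n$ over $[m,m+1]$ and $[0,1]$ lie within $C2^{3l/4}$ of its mean over $[0,2^l]$. Negative $m$ are treated in the same way, using $[-1,0]$ and $[-2^l,0]$. Hence $|v_n(y)|\le C(1+|y|)^{3/4}$. Passing to a subsequence, we may assume that $v_n$ converges locally uniformly to a nonconstant continuous function $v$ with the same bound.

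For $k\ge2$ the distribution $v^{(k)}$ changes sign. To see this, suppose it is a measure of one sign, and take a test function $\zeta\ge0$ equal to $1$ on $[-1,1]$. The mass of $[-R,R]$ is at most
\begin{equation*}
R^{-k}\int|\zeta^{(k)}(y/R)v(y)|\,dy=O(R^{7/4-k}),\qquad R\to\infty.
\end{equation*}
So $v$ is a polynomial of sublinear growth, hence a constant, which is false. Since also $v'\ne0$, the function $\rho=v$ satisfies (i) on $\R$.

\bigskip

\textit{Step 6: Approximating the magnified function.} We show that
\begin{equation*}
t\,v(wx+b)\in S\qquad(t>0,\ |w|\le1,\ b\in\R). \tag{2.4}
\end{equation*}
Then Riemann sums give (ii) for $\rho=v$ (note that $S=-S$ if $-1\in\Lambda$), and Step 2 gives $S=C[-1,1]$.

For bounded $y$ and large $n$, the points $b_n+h_ny$ lie in a fixed compact interval $I\subset J$. Since $\chi$ is Lipschitz and $h_n=o(a_n)$,
\begin{equation*}
\chi(b_n)\sigma(b_n+h_ny)=a_n(u_n(y)+o(1))
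\end{equation*}
locally uniformly in $y$. Comparing the means over $[0,1]$ and $[-1,0]$ shows that $\chi(b_n)>0$ for large $n$ and that $\alpha=\alpha_n=a_n/\chi(b_n)$ tends to $0$.

Apply Step 3 with $M=\lfloor t/\alpha\rfloor$, with $\tau_i$ uniformly distributed on $[0,1]$, and with
\begin{equation*}
u(y)=\sigma(b_n+h_n(b+y))=\alpha\,(u_n(b+y)+o(1)),\qquad|y|\le2.
\end{equation*}
By (2.3), for large $n$ we have $|A_u(y,h)|\le2\alpha$ whenever $[y-h,y+h]\subset[-2,2]$. By (2.1), once $h_n\le1/4$,
\begin{equation*}
\eta:=\sup_{j\in\mathbb N}j^{3/2}\omega_u(2^{2-j})\le\sup_{0<\delta\le2h_n}\omega(\sigma,I;\delta)\log_2^{3/2}(1/\delta)\longrightarrow0.
\end{equation*}
Put $L=1+\lfloor\sqrt{\eta/\alpha}\rfloor$. Bisect $[-2,2]$ successively $L$ times, and at each stage replace $u$ by its means over the pieces. The differences of consecutive step functions are bounded by $\alpha$, and the final remainder is bounded by $\eta L^{-3/2}$. These $L+1$ functions are mutually orthogonal. Hence, if $\bar u$ is the mean of $u$,
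\begin{equation*}
\frac14\int_{-2}^2(u-\bar u)^2\le L\alpha^2+\eta^2L^{-3}.
\end{equation*}
Consequently
\begin{equation*}
V(2^{2-j})\le M\min\big\{16(L\alpha^2+\eta^2L^{-3}),\ \eta^2j^{-3}\big\}.
\end{equation*}
In (2.2) we use the first bound for $j\le L$ and the second for $j>L$. For some choice of the $\tau_i$ this gives
\begin{equation*}
\max|Z-Z(0)|\le C\sqrt M\,(L\alpha+\eta/L)+C\eta\le C\big(\sqrt{t\eta}+\sqrt{t\alpha}+\eta\big)\longrightarrow0.
\end{equation*}
Therefore, uniformly for $|x|\le1$,
\begin{equation*}
\sum_{i=1}^M\sigma\big(b_n+h_n(b+wx+\tau_i)\big)=\beta_n+M\alpha\,v_n(wx+b)+o(1),
\end{equation*}
where $\beta_n$ does not depend on $x$. The left side and the constant $-\beta_n$ belong to $S$, and $M\alpha\to t$. This proves (2.4).

\bigskip

\textit{Step 7: Passage to $X$.} As in \cite{Ism}, the linear span of the functions $e^{\ell(x)}$, $\ell\in X^*$, is an algebra which contains $1$ and separates points. By the Stone--Weierstrass theorem, $g$ lies within $\varepsilon/2$ of some $\sum_{l=1}^na_le^{\ell_l(x)}$ on $K$. Choose $R>0$ with $|\ell_l|\le R$ on $K$ for all $l$. Approximate each function $a_le^{Rt}$, $|t|\le1$, within $\varepsilon/(2n)$ by one of the sums defining $S$. Substitute $t=\ell_l(x)/R$ and add the results. The neurons obtained have $f=w\ell_l/R$ and $\theta=-b$, and they meet all the requirements. \hfill$\square$

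\bigskip

\textbf{Remark 1.} Since $\Theta$ may be shrunk, it is enough that the hypotheses on $\sigma$ hold on one open subinterval of $-\Theta$. Step 7 also shows that $X^*$ may be replaced by any linear subspace of it that separates points.

\bigskip

\textbf{Remark 2.} For $X\ne\{0\}$, the hypotheses on $X$ and $\sigma$ other than tameness are necessary. Two points not separated by $X^*$ are not separated by any network. Next, take $K=\{tx_0:|t|\le1\}$ with $x_0\neq0$. If $\sigma$ is a polynomial on $-\Theta$, the networks in the theorem are polynomials in $t$ of bounded degree. If $k\ge0$ is even and $\sigma^{(k)}\ge0$ on $-\Theta$, then every such network with $c_i=1$ has a nonnegative $k$-th derivative in $t$. This property passes to uniform limits, so $-t^k$ cannot be approximated. The case $\sigma^{(k)}\le0$ is symmetric.

\bigskip

The next theorem shows that tameness cannot be dropped from (b), and that the exponent in (2.1) cannot be lowered. The same then holds for (a). Indeed, after subtracting a constant, a nonconstant periodic function changes sign together with all its derivatives.

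\bigskip

\textbf{Theorem 2.2.} \textit{For every $q<3/2$ there is a continuous $1$-periodic function $\sigma$, which is a polynomial on no interval and satisfies $\omega(\sigma,\R;\delta)=O(\log^{-q}(1/\delta))$, such that the function $x$ is not a uniform limit on $[0,1]$ of functions}
\begin{equation*}
c+\sum_{i=1}^rn_i\sigma(w_ix-\theta_i),\qquad n_i\in\Z,\quad c,w_i,\theta_i\in\R.
\end{equation*}

\bigskip

\textbf{Proof.} We construct $\sigma$ at random. A steep linear function will require many neurons that do not cancel each other, and any such collection of neurons will produce a large oscillation somewhere.

We may assume $q>1$. Put $p=q+1/2<2$, and choose $\gamma$ and an integer $k\ge2$ with
\begin{equation*}
1<2p-2<\gamma<p,\qquad k(p-\gamma)\ge2.
\end{equation*}
In this proof $N$ and $n$ are powers of $2$, and the constants $C$ depend only on $p,\gamma,k$.

\bigskip

\textit{Step 1: The construction.} For large $N$ put
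\begin{equation*}
B=N^{12k},\qquad L=\lfloor N/\log_2B\rfloor,\qquad\lambda_j=2^{-10N}B^{-j}\quad(0\le j\le L).
\end{equation*}
Then $L$ is of order $N/\log N$, and $\lambda_L\ge2^{-11N}$. The \textit{cells} of level $j$ are the arcs $[l\lambda_j,(l+1)\lambda_j)$, $l\in\Z$, of $\T=\R/\Z$. Cells of level $0$ are called \textit{top cells}. A cell of level $j-1$ has $B$ children of level $j$, of which the first and the last are called \textit{end cells}. The other children form \textit{mirror pairs}, symmetric about the midpoint of the parent. To each mirror pair $\{I,I'\}$ assign fair random signs $\xi_I=-\xi_{I'}$, independently for all pairs and all $N$.

Define $g_1,\dots,g_L$ successively. On a cell $I$ of level $j$, let $g_j=0$ if $I$ is contained in an end cell (possibly $I$ itself) or if $|g_1+\dots+g_{j-1}|\ge2\sqrt N$ on $I$. Otherwise let $g_j=\xi_I$ on $I$. The sum $G_N=g_1+\dots+g_L$ satisfies $|G_N|\le3\sqrt N$.

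We claim that $|A_{G_N}(y,h)|\le14$ for all $y,h$. Since $g_j$ has mean zero on each cell of level $j-1$, we have $|A_{g_j}(y,h)|\le4\lambda_{j-1}/h$. So the levels with $\lambda_{j-1}\le h$ contribute at most $8$. The jumps of $g_j$ lie in $\lambda_j\Z\setminus\lambda_{j-1}\Z$, so jumps of $g_j$ and $g_{j'}$, $j<j'$, are at least $\lambda_{j'}$ apart. Hence at most one $g_j$ with $\lambda_j>2h$ is nonconstant on $[y-h,y+h]$. At most two levels belong to neither group, and any one level contributes at most $2$. This proves the claim.

Let $\sigma_N(y)$ be the mean of $N^{-p}G_N$ over $[y,y+2^{-12N}]$. Then $|\sigma_N|\le3N^{-q}$, and $\sigma_N$ has Lipschitz constant at most $C2^{12N}$. Since $G_N$ vanishes on the end cells of level $1$, the restriction of $\sigma_N$ to a top cell depends only on the signs in that cell. It changes sign when all of them are reversed.

Put $\sigma=\sum_{N\ge N_1}\sigma_N$, where $N_1$ is so large that $L\ge1$ for $N\ge N_1$ and $\sum_{N\ge N_1}3N^{-q}\le1$. Thus $|\sigma|\le1$. For $h\le1/2$, the terms with $N\le\frac1{24}\log_2(1/h)$ contribute $O(h^{1/2})$ to $\omega(\sigma,\R;h)$ and to $A_\sigma(y,h)$. For the other terms we use $|\sigma_N|\le3N^{-q}$ and $|A_{\sigma_N}|\le14N^{-p}$, respectively. For $h>1/2$, periodicity gives $|A_\sigma(y,h)|\le4/h$. Thus, for every choice of signs, $\sigma$ has the required modulus of continuity and
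\begin{equation*}
|A_\sigma(y,h)|\le C(1+|\log_2h|)^{-p}\qquad(y\in\R,\ h>0). \tag{2.5}
\end{equation*}

\bigskip

\textit{Step 2: The effective number of neurons.} A \textit{list} $\nu$ is a finite family of \textit{atoms} $\pi_i=(w_i,b_i)\in\R\times\T$ with signs $e_i=\pm1$. Repetitions are allowed. Put
\begin{equation*}
F_\nu(x)=\sum_ie_i\sigma(w_ix+b_i),\qquad\langle\nu,\Phi\rangle=\sum_ie_i\Phi(\pi_i).
\end{equation*}
Every network with integer coefficients is of the form $F_\nu$. We use the metric $d(\pi,\pi')=|w-w'|+\operatorname{dist}(b-b',\Z)$ and the sets $P_s=\{(w,b):2^{-s}\le|w|\le2^s\}$.

A \textit{pairing} of $\nu$ is a family of disjoint pairs of atoms of opposite signs. Its \textit{$n$-cost} is the number of unpaired atoms in $P_n$, plus $4^n$ times the sum of the distances within the pairs. Let $\mu_n(\nu)$ be the least $n$-cost. It does not exceed the number of atoms. If $\Phi$ vanishes off $P_n$, is bounded by $\beta$ and has Lipschitz constant at most $4^n\beta$, then
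\begin{equation*}
|\langle\nu,\Phi\rangle|\le\beta\mu_n(\nu). \tag{2.6}
\end{equation*}

For a dyadic interval $U\subset[0,1]$, let $\Phi_U(w,b)$ be the mean of $\sigma(wx+b)$ over the right half of $U$ minus its mean over the left half. It vanishes for $w=0$. Expressing the means through a primitive of $\sigma$ gives $|\nabla\Phi_U|\le C/(|w||U|)$. By (2.5),
\begin{equation*}
|\Phi_U|\le Cn^{-p}\quad\text{off }P_{n/2},\qquad\text{if }|U|\ge2^{-n/4}. \tag{2.7}
\end{equation*}
Let $\chi_n(w)=\min\{1,(2-2|\log_2|w||/n)_+\}$ and $\chi_n(0)=0$. This function equals $1$ on $P_{n/2}$ and $0$ off $P_n$, and $\chi_n\Phi_U$ has Lipschitz constant at most $C2^n/|U|$. For $|U|\ge2^{-n/4}$, (2.6) and (2.7) therefore give
\begin{equation*}
|\langle\nu,(\chi_{2n}-\chi_n)\Phi_U\rangle|\le Cn^{-p}\mu_{2n}(\nu).
\end{equation*}
If $\mu_{n'}(\nu)\le(n')^\gamma$ for all $n'=2n,4n,\dots$, summation yields
\begin{equation*}
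|\langle\nu,(1-\chi_n)\Phi_U\rangle|\le Cn^{\gamma-p},\qquad|U|\ge2^{-n/4}. \tag{2.8}
\end{equation*}

\bigskip

\textit{Step 3: Regular points.} Let $N$ be large and put $D=N^{2k}$. Let $\Pi_N$ be the operator which replaces a function on $[0,1]$ by its means over the dyadic intervals of length $2^{-14N}$. Fix a nonrandom $g\in C[0,1]$ and a list $\nu$ with at most $D$ atoms and $\mu_N(\nu)\ge N^\gamma-1$. In Steps 3 and 4 we prove that
\begin{equation*}
\PP\big(\|\Pi_N(F_\nu-g)\|_\infty\le3\big)\le\exp(-4^N) \tag{2.9}
\end{equation*}
for all $N$ above a bound independent of $\nu$ and $g$. All cells below are those of $G_N$.

Write $y_i(x)=w_ix+b_i\in\T$. Call an atom \textit{active} if it lies in $P_N$, or is joined to an atom in $P_N$ by a chain of atoms with steps at most $8^{-N}$. Active atoms lie in $P_{N+1}$, and they are more than $8^{-N}$ away from all inactive atoms. Call a top cell \textit{frozen} if it meets $y_i([0,1])$ for some atom with $|w_i|\le4^{-N}$. The frozen cells have total length at most $2D4^{-N}$. Put
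\begin{equation*}
W_{il}=\{x\in[0,1]:\operatorname{dist}(y_i(x)-y_l(x),\Z)\le\lambda_0\}.
\end{equation*}
We call $x$ \textit{regular} if the following holds for every active $i$ and every $l$.

\begin{itemize}
\item[(R1)] The point $y_i(x)$ lies in no frozen cell and in no end cell, and its distance from $\lambda_L\Z$ exceeds $2^{1-12N}$.
\item[(R2)] If $d(\pi_i,\pi_l)>8^{-N}$, then $x\notin W_{il}$ and $\Pi_N\mathbf 1_{W_{il}}(x)\le2^{-N}$.
\item[(R3)] If $d(\pi_i,\pi_l)\le8^{-N}$, then $y_i(x)$ and $y_l(x)$ do not occupy the two cells of a mirror pair.
\end{itemize}

These conditions do not involve the random signs. For $E\subset\T$ and $w\ne0$, the set of $x\in[0,1]$ with $wx+b\in E$ has measure at most $(1+1/|w|)|E|$. If $E$ is $\lambda_0$-periodic, the bound improves to $(1+\lambda_0/|w|)|E|$. Hence, for a given $i$, (R1) fails on a set of measure $O(D2^{-N}+L/B)$.

In (R2), the set $W_{il}$ is empty unless $|w_i-w_l|\ge8^{-N}/3$, and then $|W_{il}|=O(2^{-7N})$. By Markov's inequality, (R2) fails on a set of measure $O(2^{-6N})$.

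In (R3) we have $|w_i+w_l|\ge2^{-N-1}$. A failure at level $j$ places $y_i(x)+y_l(x)$ within $\lambda_j$ of $\lambda_{j-1}\Z$. So (R3) fails on a set of measure $O(L/B)$.

Summing over $i,l$ and using $D^2L/B\to0$, we find that the regular points have measure at least $1/2$.

\bigskip

\textit{Step 4: Large oscillations.} Fix a regular $x$ and put
\begin{equation*}
Y=N^{-p}\sum_{i\text{ active}}e_iG_N(y_i(x)),\qquad\zeta=(|Y|-4)_+\le D.
\end{equation*}
We first bound $\E\zeta$ from below. Call a cell $I$ of level at least $1$ \textit{occupied} if it contains $y_i(x)$ for some active $i$, and let $z_I$ be the sum of $e_i$ over these $i$. By (R2), active atoms in the same top cell are within distance $8^{-N}$ of each other. By (R1) and (R3), the signs $\xi_I$ of the occupied cells are therefore defined and independent.

Fix a level $j\ge1$, and pair active atoms of opposite signs inside each occupied cell of that level for as long as possible. The $N$-cost of this pairing is at most $\sum|z_I|+D2^{-N}$. Thus
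\begin{equation*}
\sum_{I\text{ of level }j}|z_I|\ge N^\gamma-2\ge m:=\lceil N^\gamma/2\rceil\ge N.
\end{equation*}
The $z_I$ are integers. So on each level we can select at most $m$ cells with $z_I\ne0$ for which $\sum|z_I|\ge m$. Let $Q$ be the probability measure with density
\begin{equation*}
\Delta=\prod_{I\text{ selected}}\big(1+m^{-1/2}\xi_I\operatorname{sgn}z_I\big),\qquad\E\Delta^2\le(1+1/m)^{Lm}\le e^L.
\end{equation*}
Under $Q$ the signs of the occupied cells remain independent. The selected ones have means $m^{-1/2}\operatorname{sgn}z_I$, and the others have mean zero. Hence $Y_0=N^{-p}\sum_Iz_I\xi_I$, summed over all occupied cells, satisfies
\begin{equation*}
\E_QY_0\ge N^{-p}L\sqrt m\longrightarrow\infty,
\end{equation*}
because $\gamma>2p-2$.

We have $Y=Y_0$ unless a partial sum of the signs along the nested cells containing some active $y_i(x)$ reaches $2\sqrt N$ in modulus. There are at most $DL$ such sums, and their $Q$-means are at most $L/\sqrt m\le\sqrt N$ in modulus. By McDiarmid's inequality, each reaches $2\sqrt N$ in modulus with $Q$-probability at most $2e^{-N/(2L)}\le2B^{-1/2}$. Since $|Y-Y_0|\le2DL$,
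\begin{equation*}
\E_Q|Y-Y_0|\le4D^2L^2B^{-1/2}\longrightarrow0.
\end{equation*}
So $\E_Q\zeta\ge1$ for large $N$. The Cauchy--Schwarz inequality gives $1\le\E\Delta^2\,\E\zeta^2\le e^LD\,\E\zeta$. As $L=o(N)$, we conclude that
\begin{equation*}
\E\zeta\ge2^{1-N}. \tag{2.10}
\end{equation*}

Let $\Omega$ be the union of the top cells containing the points $y_i(x)$, $i$ active. None of these cells is frozen. Condition on all signs except those of $G_N$ in $\Omega$. By (R1), for active $i$ the function $\sigma_N\circ y_i$ equals $N^{-p}G_N(y_i(x))$ on the whole dyadic interval of length $2^{-14N}$ containing $x$, and $y_i$ stays in one cell of level $L$ there. Hence
\begin{equation*}
\Pi_N(F_\nu-g)(x)=Y+Y'+R,\qquad Y'=\sum_{l\text{ inactive}}e_l\,\Pi_N\big[(\sigma_N\mathbf 1_\Omega)\circ y_l\big](x),
\end{equation*}
where $R$ is determined by the conditioning. By (R2), $|Y'|\le D^22^{-N}\le1$. Reversing the signs in $\Omega$ shows that $Y+Y'$ has a symmetric distribution. The function $\psi(t)=(|t|-3)_+$ is even and convex, so for every fixed $R$,
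\begin{equation*}
\E\psi(Y+Y'+R)\ge\E\psi(Y+Y')\ge\E\zeta\ge2^{1-N}. \tag{2.11}
\end{equation*}

Now condition only on the signs of all $G_{N'}$, $N'\ne N$, and on those of $G_N$ in frozen cells. Then
\begin{equation*}
\Psi=\int_0^1\psi\big(\Pi_N(F_\nu-g)(x)\big)\,dx
\end{equation*}
is a function of at most $2^{10N}$ independent blocks of signs, one for each remaining top cell. Its conditional mean is at least $2^{-N}$, by (2.11) and Step 3. Changing one block affects only atoms with $|w_i|>4^{-N}$, so it changes $F_\nu$ in $L_1[0,1]$ by at most $2D(1+4^N)\lambda_0\le2^{-7N}$. The same bound holds for the change of $\Psi$. By McDiarmid's inequality, the conditional probability that $\Psi=0$ is at most $\exp(-2\cdot2^{-2N}/2^{-4N})$. This proves (2.9).

\bigskip

\textit{Step 5: The choice of signs.} Put $n=N^k$. Let $\mathcal L_N$ consist of the lists $\nu$ with $\mu_N(\nu)\ge N^\gamma-1$ and at most $D$ atoms, all lying in $P_n$ and having coordinates in $8^{-n}\Z$. There are at most $\exp(CN^{3k})$ of them. By (2.9) and the Borel--Cantelli lemma, we can fix the signs, and then a large $N_0$, so that
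\begin{equation*}
\|\Pi_N(F_\nu-c-ax)\|_\infty>3 \tag{2.12}
\end{equation*}
for all $N\ge N_0$, all $\nu\in\mathcal L_N$ and all integers $a,c$ with $|a|,|c|\le10D$. This determines $\sigma$.

We claim that for an arbitrary list $\nu$ and arbitrary real $a,c$,
\begin{equation*}
\|F_\nu-c-ax\|_{C[0,1]}\le1\quad\Longrightarrow\quad\mu_N(\nu)\le N^\gamma\ \text{ for all }N\ge N_0. \tag{2.13}
\end{equation*}
Suppose not. Since $\mu_N(\nu)$ is bounded in $N$, there is a largest $N\ge N_0$ with $\mu_N(\nu)>N^\gamma$. For $n=N^k$, take a pairing of $n$-cost at most $n^\gamma$. Keep its unpaired atoms in $P_n$ and round their coordinates to the nearest multiples of $8^{-n}$. We obtain a list $\nu'$ with at most $n^\gamma\le D$ atoms.

Rounding maps each of $P_n$ and $P_N$ into itself. So any pairing of $\nu'$, together with the discarded pairs, gives a pairing of $\nu$ whose $N$-cost is larger by at most $4^Nn^\gamma(4^{-n}+8^{-n})\le1$. Hence $\nu'\in\mathcal L_N$.

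Let $|U|\ge2^{-14N}$, so that $|U|\ge2^{-n/4}$. Split $\Phi_U=(1-\chi_n)\Phi_U+\chi_n\Phi_U$. On the first part we use (2.8) for $\nu$ and (2.7) for $\nu'$. On the second part we use its Lipschitz bound. This gives
\begin{equation*}
|\langle\nu,\Phi_U\rangle-\langle\nu',\Phi_U\rangle|\le Cn^{\gamma-p}+C2^{5n/4}n^\gamma4^{-n}\le CN^{-2}.
\end{equation*}
Summing over $14N$ successive bisections, we see that $\Pi_N(F_\nu-F_{\nu'})$ differs from a constant by at most $C/N\le1$. Thus $\|\Pi_N(F_{\nu'}-c'-ax)\|_\infty\le2$ for some $c'$. Since $|F_{\nu'}|\le D$, taking means over the halves of $[0,1]$ gives $|a|,|c'|\le4(D+2)$. Rounding $a$ and $c'$ to integers contradicts (2.12). This proves (2.13).

\bigskip

\textit{Step 6: Conclusion.} Let $\|F_\nu-c-ax\|_{C[0,1]}\le1$ and $U=[0,1]$. By (2.13), we can apply (2.6) to $\chi_{N_0}\Phi_U$ and (2.8) to $(1-\chi_{N_0})\Phi_U$. We obtain
\begin{equation*}
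|a|/2-2\le|\langle\nu,\Phi_U\rangle|\le CN_0^\gamma.
\end{equation*}
So $|a|$ is bounded by a number depending only on $\sigma$. If $x$ were a uniform limit of the functions in the theorem, then so would be $ax$ for every integer $a$, which is impossible.

Finally, suppose that $\sigma$ is a polynomial of degree less than $s$ on an interval. For a suitable $b$ and a small $h>0$, we then have $\sum_{l=0}^s(-1)^l\binom sl\sigma(hx+b+lh)=0$ on $[0,1]$. Let $\nu$ be the corresponding list repeated $M$ times, and fix $N\ge N_0$ with $2^{-N}\le h$. All atoms lie in $P_N$, and atoms of opposite signs are at least $h$ apart. Hence $\mu_N(\nu)\to\infty$ as $M\to\infty$, while $F_\nu=0$. This contradicts (2.13). \hfill$\square$

\bigskip

\textbf{Remark 3.} The two theorems determine the critical exponent. They do not decide whether $o$ can be replaced by $O$ in (2.1).

\bigskip

\begin{center}
{\large \textbf{3. Some corollaries}}
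\end{center}

In this section $\Theta=\R$, so the condition $f_i(K)-\theta_i\subset-\Theta$ is void. We begin with the sets of coefficients for which no regularity of $\sigma$ beyond continuity is needed.

\bigskip

\textbf{Corollary 3.1.} \textit{Let $X\ne\{0\}$ be a TVS whose dual separates points. The networks (1.1) with $c_i\in\Lambda$ are universal for every continuous non-polynomial $\sigma$ if and only if $\Lambda$ contains numbers of both signs and lies in no group $c\Z$.}

\medskip

Sufficiency is Theorem 2.1(c). If $\Lambda$ lacks one of the signs, universality fails for any nonnegative $\sigma$. If $\Lambda\subset c\Z$, it fails on a line segment for the function of Theorem 2.2.

For tame activation functions, Theorem 2.1 and Remark 2 settle both problems (1.2).

\bigskip

\textbf{Corollary 3.2.} \textit{Let $X\ne\{0\}$ be a TVS and let $\sigma$ be tame on $\R$. The sums $\sum\pm\sigma(f_i(x)-\theta_i)$ are universal if and only if $X^*$ separates points and $\sigma$ is not a polynomial. The sums $\sum\sigma(f_i(x)-\theta_i)$ are universal if and only if $X^*$ separates points and each of $\sigma,\sigma'',\sigma^{(4)},\dots$ changes sign.}

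\bigskip

For functions of moderate growth only the first two sign conditions matter.

\bigskip

\textbf{Corollary 3.3.} \textit{Let $X\ne\{0\}$ be a TVS whose dual separates points. Let $\sigma$ be tame on $\R$, with $\sigma(t)=o(|t|^3)$ as $|t|\to\infty$. The sums $\sum\sigma(f_i(x)-\theta_i)$ are universal if and only if $\sigma$ takes both signs and is neither convex nor concave.}

\medskip

Indeed, if $\sigma^{(k)}$ has one sign for some $k\ge4$, the test function argument in Step 5 of the proof of Theorem 2.1 bounds its mass on $[-R,R]$ by $o(R^{4-k})$. Then $\sigma$ is a polynomial, of degree at most $2$ by the growth condition, and so it is convex or concave.

For example, plain sums are universal for the SiLU function $t/(1+e^{-t})$ and for the GELU function $t(1+\operatorname{erf}(t/\sqrt2))/2$. They are not universal for ReLU, leaky ReLU, softplus or the logistic function, but for these four the coefficients $\pm1$ suffice.

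By Remark 1, the functionals may be taken to be finite combinations of coordinates or of point evaluations. This gives the next statement. Its second part is a form of the theorem of Chen and Chen \cite[Theorem 4]{Chen} without output coefficients.

\bigskip

\textbf{Corollary 3.4.} \textit{Let $\sigma$ satisfy condition (a) of Theorem 2.1. The finite sums}
\begin{equation*}
\sum_i\sigma\Big(\sum_ja_{ij}x_j-\theta_i\Big)
\end{equation*}
\textit{are universal on $c_0$ and on $l_p$, $0<p\le\infty$. For a compact Hausdorff space $T$, the finite sums}
\begin{equation*}
\sum_i\sigma\Big(\sum_ja_{ij}u(t_j)-\theta_i\Big),\qquad t_j\in T,
\end{equation*}
\textit{with inputs $u\in C(T)$, are universal on $C(T)$.}

\bigskip

Finally, for networks with vector values (compare \cite{Saini}) the output vectors can be prescribed.

\bigskip

\textbf{Corollary 3.5.} \textit{Let $X^*$ separate the points of $X$, let $Y$ be a locally convex space, and let $E\subset Y$ have dense linear span. If $\sigma$ satisfies condition (a) of Theorem 2.1, then every continuous map from a compact set $K\subset X$ to $Y$ can be uniformly approximated by sums $\sum\sigma(f_i(x)-\theta_i)y_i$ with $y_i\in E$. If $\sigma$ is only assumed tame and non-polynomial, the same holds with $y_i\in E\cup(-E)$.}

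\medskip

To see this, fix a continuous seminorm on $Y$. A partition of unity approximates the map in this seminorm by a finite sum $\sum g_l(x)y_l$ with $g_l\in C(K)$ and $y_l\in E$. It remains to apply Theorem 2.1 to each $g_l$.

\bigskip

\end{document}
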